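\documentclass[oneside,10pt]{article}

\usepackage{times,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PR}{\mathbf{Pr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Universality of Compressed Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed Counting (CC) estimates the $\alpha$th frequency moment of a non-negative data stream, and through it the entropy, from a few random projections with non-negative entries. We prove two converses. They apply to arbitrary strict-Turnstile algorithms on streams of polynomial length, and to statistics that need not be symmetric or sums over coordinates.

First, consider any concave, subadditive statistic that is homogeneous of positive degree, or any entropy that is continuous in total variation. Every one-pass $s$-bit algorithm for it can be replaced, with an arbitrarily small loss of accuracy, by $\tilde O(s)$ non-negative projections whose values need only be known approximately. Consequently, non-negativity of the data gives at most a polynomial saving in space for these statistics.

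Second, suppose a $p$-pass, $s$-bit algorithm approximates a concave, subadditive statistic of degree $\alpha\in[0,1]$ within a factor $D$. Then the statistic is, within a factor $O(psD\log^{1+\alpha}n)$, the $\alpha$th frequency moment of a fixed non-negative linear image of the stream. For $0<\alpha<1$, CC with the {\em sample minimum} estimator therefore minimizes the product of passes, space and approximation, up to logarithmic factors. Without concavity the same holds with a signed linear image, which extends the equivalence of sketching and embedding to non-negative data.
\end{abstract}

\section{Introduction}

This paper asks which statistics of a non-negative data stream can be estimated in small space, and what the algorithms for them look like.

In the {\em Turnstile} model, a vector $x\in\Z^n$ starts at zero and receives updates $x_i\leftarrow x_i\pm1$. The {\em strict-Turnstile} model promises that $x\geq0$ at all times. {\em Compressed Counting (CC)} \cite{Li09} uses this promise to estimate the frequency moment
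\begin{align}\notag
F_{(\alpha)}(x)=\sum_{i=1}^n x_i^\alpha .
\end{align}
For $\alpha<1$ it stores projections $\ip{r_j}{x}$, $j=1,\dots,k$, where the entries of $r_j$ are maximally-skewed $\alpha$-stable variables, which are positive. Li \cite{Li09min} showed that the smallest projection is already a very good estimator when $\alpha$ is close to 1, the regime that is used to approximate Shannon entropy.

The method appears to be tailored to one formula. We show that it is universal for two large classes of statistics.

\subsection{Generalized Moments and Entropies}

A {\em generalized moment of degree} $\alpha\in[0,1]$ is a function $g:\R_+^n\to\R_+$ with $g(0)=0$ such that, for all $x,z\geq0$ and $\lambda>0$,
\begin{align}\label{eqn_def}
g(x)\leq g(x+z)\leq g(x)+g(z),\qquad g(\lambda x)=\lambda^\alpha g(x),\qquad 1\leq g(e_i)\leq n .
\end{align}
The condition on the unit vectors $e_i$ is a normalization. With the convention $0^0=0$, it gives
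\begin{align}\label{eqn_range}
\|x\|_\infty^\alpha\leq g(x)\leq n^2\|x\|_\infty^\alpha .
\end{align}
Monotone norms have degree 1. The function $F_{(\alpha)}$ has degree $\alpha$ and is also {\em concave}.

An entropy is a function $H$ of the distribution $x/\|x\|_1$, and we write $H(x)$ for its value. The only property we use is continuity. We call $H$ {\em $(\eta,\epsilon)$-continuous}, where $0<\eta\leq1$, if $|H(q)-H(q')|\leq\epsilon$ for all distributions with $\|q-q'\|_1\leq\eta$.

\subsection{Sample Statistics}

\subsubsection{Conditional Entropies of Traffic and Query Logs}

Let the coordinates be pairs, such as (destination, source) or (query, URL). Shannon entropy, conditional entropy and mutual information are $(\eta,\epsilon)$-continuous with $\eta=\Omega(\epsilon/\log(n/\epsilon))$. The Bayes risk of any decision problem with losses in $[0,1]$ is $(\epsilon,\epsilon)$-continuous. Arimoto's conditional R\'enyi entropy of order $\alpha<1$ is determined by $\|x\|_1$ and the concave generalized moment $\big(\sum_a(\sum_b x_{ab}^\alpha)^{1/\alpha}\big)^\alpha$.

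\subsubsection{Network Design}

Let $x$ list the demands between pairs of vertices of a fixed connected graph, in which an edge with load $y$ costs $y^\alpha$. The cost of the cheapest routing of $x$ is a concave generalized moment.

\subsubsection{Dynamic Graphs and Set Systems}

Generalized moments of degree 0 are monotone subadditive functions of the support of $x$, and all of them are concave. Examples are the maximum matching size of a multigraph, the rank in a loopless matroid, and the number of sets from a fixed family that are needed to cover the support.

\subsection{Previous Work on Sketchable Statistics}

Stable projections were introduced to data streams by Indyk \cite{Indyk06}. Skewed projections were developed for moments and entropy in \cite{Li09,Li09min,LZ11,CC09}. Jayaram and Woodruff \cite{JW19} showed that the sketches for $F_{(\alpha)}$, $\alpha<1$, and for Shannon entropy still work when they are kept in approximate counters. Our first theorem shows that a sketch with this property exists for every tractable statistic in our two classes.

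General characterizations are known for sums over coordinates \cite{BO10} and for symmetric norms \cite{BBCKY17}. The work closest to ours is by Andoni, Krauthgamer and Razenshteyn \cite{AKR15}. They proved that a norm with an $s$-bit, $D$-approximate distance sketch embeds linearly into $\ell_{1-\epsilon}$ with distortion $O(sD/\epsilon)$. This characterization fails for general metrics \cite{KN19}. It also does not apply to the strict-Turnstile model, because it needs a sketch for signed vectors. For example, the norm $\ell_2(\ell_1)$ of a $v\times v$ matrix is easy for non-negative entries, since one can sum each row, but it needs $\Omega(\sqrt v)$ bits for signed entries \cite{JW09}.

A second line of work converts Turnstile algorithms into linear sketches. This was first done for extremely long streams \cite{LNW14,AHLW16}, and it can fail for very short ones \cite{KP20}. Hosseini, Lovett and Yaroslavtsev \cite{HLY19} gave a Fourier-analytic reduction for modular updates, and Jiang, Liu and Yu \cite{JLY26} treated integer streams of polynomial length. These reductions do not give non-negative counters that tolerate relative error. We will see that no reduction can do so for all statistics.

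\section{The Proposed Reductions and Main Theoretical Results}

An {\em $s$-bit algorithm}, $s\geq2$, is a randomly chosen automaton with $2^s$ states that answers correctly with probability at least $2/3$ on each admissible stream. Its random string and its running time are not charged. The algorithms we construct are in the same non-uniform model. An algorithm {\em $D$-approximates} $g$ if its answer lies in $[g(x),Dg(x)]$. We assume throughout that $n$ exceeds an absolute constant.

A {\em counting sketch} with $k$ counters and precision $\gamma$ consists of random vectors $r_1,\dots,r_k\in\R_+^n$ and a decoder, which may depend on the same randomness. A {\em reading} of $x$ is any $y\in\R^k$ with
\begin{align}\notag
|y_j-\ip{r_j}{x}|\leq\gamma\ip{r_j}{x},\qquad j=1,\dots,k .
\end{align}
For each $x$, with probability at least $0.9$, the decoder must answer correctly on {\em every} reading of $x$. The tolerance $\gamma$ is what makes this definition restrictive. With exact counters, any linear sketch could be made non-negative by adding a multiple of the all-ones vector.

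\begin{theorem}\label{thm_count}
Let $m\geq n$ and $0<\epsilon\leq1$. Consider a one-pass $s$-bit algorithm that is correct on strict-Turnstile streams of length at most $Cm^5s^2$, where $C$ is an absolute constant.
\begin{enumerate}
\item[(a)] If it $D$-approximates a concave generalized moment $g$ of degree $\alpha>0$, then some counting sketch $(1+\epsilon)D$-approximates $g$, with $1/\gamma=(sD/\epsilon)^{O(1/\alpha)}\log m$.
\item[(b)] If it estimates an $(\eta,\epsilon)$-continuous $H$ with additive error $A$, then some counting sketch estimates $H$ with additive error $A+\epsilon$, with $1/\gamma=(s/\eta)^{O(1)}\log m$.
\end{enumerate}
In both cases the sketch is correct for all nonzero $x\in\Z_+^n$ with $\|x\|_1\leq m$. Its entries are integers of size $(ms)^{O(1)}$, and it has $k=O(s\log s\cdot\log m\log\log m)$ counters.
\end{theorem}

The proof is in Section \ref{sec_count}. One consequence is a limit on what the premise of CC can save.

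\begin{corollary}\label{cor_signed}
Under the hypotheses of Theorem \ref{thm_count}, the same statistic of $(|x_1|,\dots,|x_n|)$ can be estimated in one pass on general Turnstile streams of length $m$. The accuracy is as in the theorem, and the space is $k\gamma^{-2}\log^{O(1)}(ms/\gamma)$ bits.
\end{corollary}

Indeed, each counter $\sum_i r_{j,i}|x_i|$ is an $\ell_1$ norm, which the sketch of \cite{Indyk06} estimates within $1\pm\gamma$ with failure probability $1/(10k)$.

Concavity cannot be dropped. The norm $\ell_2(\ell_1)$ violates the corollary, and even $\ell_2$ violates the theorem. To see this, compare the all-ones vector $\mathbf 1$ with $\mathbf 1+\lceil D\sqrt n\,\rceil e_i$ for a random $i$. By Markov's inequality, a given counter grows by more than a factor $1+\gamma$ with probability $O(D/(\gamma\sqrt n))$. So a counting sketch that $D$-approximates $\ell_2$ has $k/\gamma=\Omega(\sqrt n/D)$.\\

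Our second theorem identifies the projections. Let $K(g)$ be the infimum of all $K$ for which there are finitely many weights $w_a\geq0$ and vectors $t_a\in\R^n$ with
\begin{align}\label{eqn_embed}
g(x)\ \leq\ \Phi(x):=\sum_a w_a|\ip{t_a}{x}|^\alpha\ \leq\ Kg(x)\qquad\text{for all }x\in\R_+^n .
\end{align}
Define $K^+(g)$ in the same way, with the requirement $t_a\geq0$. In that case $\Phi$ is a weighted $\alpha$th frequency moment of the non-negative stream $(\ip{t_a}{x})_a$. Taking $\Phi(x)=n^2\|x\|_1^\alpha$ shows that $K(g)\leq K^+(g)\leq n^3$.

\begin{theorem}\label{thm_embed}
Let $g$ be a generalized moment of degree $\alpha\in[0,1]$. Suppose a $p$-pass, $s$-bit algorithm $D$-approximates $g$ on strict-Turnstile streams of length at most $n^{C}$, where $C$ depends only on $\alpha$. Then
\begin{align}\notag
K(g)=O(psD\log n).
\end{align}
If $g$ is concave, then also
\begin{align}\notag
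K^+(g)=O\left(psD\log^{1+\alpha}n\right).
\end{align}
\end{theorem}

The proof is in Section \ref{sec_embed}. Together with the known sketches, it gives a characterization.

\begin{corollary}\label{cor_product}
Fix $\alpha$. Let $K^*=K^+(g)$ if $g$ is concave, and $K^*=K(g)$ otherwise. The least value of $psD$ over all algorithms as in Theorem \ref{thm_embed} lies between $\Omega(K^*/\log^2n)$ and $O(K^*\log^2n)$. For concave $g$ and $0<\alpha<1$, the upper bound is attained by CC with the sample minimum estimator.
\end{corollary}

\textbf{Proof:} Only the upper bound remains. Choose $\Phi$ with $K\leq2K^*$. For $\alpha>0$ let $r=\sum_aw_a^{1/\alpha}Z_at_a$, with i.i.d.\ $\alpha$-stable $Z_a$. Take them maximally skewed if $g$ is concave and $\alpha<1$, and symmetric otherwise. Then $\ip{r}{x}$ is distributed as $\Phi(x)^{1/\alpha}Z_1$. Hence $\min_j|\ip{r_j}{x}|^\alpha$, over any fixed number of copies of $r$, is within a constant factor of $\Phi(x)$ with probability $0.9$. In the skewed case, the tail bounds of \cite{Li09min} hold with $\Phi(x)$ in place of $F_{(\alpha)}$. The entries of $r$ are polynomially bounded with high probability, and $\Phi(x)\geq1$ for nonzero integer $x\geq0$. So $O(\log n)$ bits per counter suffice.

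For $\alpha=0$, take each power of two $\tau\in[1/n,n^6]$. Select each $a$ independently with probability $1-e^{-w_a/\tau}$, and keep the sum of $x$ over the union of the supports of the selected $t_a$. This counter is zero with probability $e^{-\Phi(x)/\tau}$. The largest $\tau$ with a nonzero counter is therefore within a constant factor of $\Phi(x)$ with probability $0.9$. $\Box$\\

Theorem \ref{thm_embed} turns streaming lower bounds into short computations. For $\alpha=0$ and $t_a\geq0$, $\Phi$ is a {\em coverage function}: $\Phi(x)$ is the total weight $w_R$ of the sets $R$ that meet the support of $x$.

\begin{corollary}\label{cor_matching}
A $p$-pass, $s$-bit algorithm that $D$-approximates the maximum matching size of a $v$-vertex multigraph, on strict-Turnstile streams of polynomial length, has $psD=\Omega(\sqrt v/\log v)$.
\end{corollary}

\textbf{Proof:} Let $v$ be even, let the coverage function $\Phi$ satisfy (\ref{eqn_embed}), and let $v(R)$ be the number of vertices touched by the edge set $R$. Summing $\Phi$ over the $v$ full stars gives $\sum_Rw_Rv(R)\leq Kv$. A random perfect matching meets $R$ with probability at most $\min\{1,v(R)^2/v\}\leq v(R)/\sqrt v$. Hence $v/2\leq K\sqrt v$. $\Box$\\

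A one-pass polylogarithmic algorithm achieves $D=O(\sqrt v)$ \cite{AKL17}. So polylogarithmically many passes improve this factor by at most polylogarithmic terms. The lower bounds of \cite{AKL17} are for one pass.

The factor $sD$ in Theorem \ref{thm_embed} is necessary, as an example from \cite{BDFKNR12} shows. Split $n=b^2$ coordinates into $b$ equal blocks, and let $g(x)$ be the largest number of nonzero entries in a block. A set that meets $j$ blocks meets a random transversal with probability at least $j/(2b)$. Comparing the $b$ full blocks with a transversal gives $b^2\leq2bK^+(g)$. On the other hand, for any $D\leq b$, counting distinct elements \cite{KNW10} in groups of $D$ blocks gives an $O(D)$-approximation in $(b/D)\log^{O(1)}n$ bits.

\section{Preparation for the Proofs of the Main Results}

We write $\T=\R/2\pi\Z$, and $\|\theta\|_\T$ for the distance from $\theta$ to $2\pi\Z$. For a vector $\lambda$, the notation $|\lambda|$ means entrywise absolute value. The total variation distance is $\TV$.

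\subsection{Maximally-Skewed Noise}

The distribution behind CC enters the proofs as noise added to the {\em data}. We use a discrete, truncated analogue of the maximally-skewed 1-stable law. Fix $m\geq2$ and let $L=\lceil\log_2m\rceil+1$. For $y\in\R_+^n$ define $\tilde y\in\Z_+^n$ by
\begin{align}\notag
\tilde y_i=\sum_{j=0}^{L-1}2^jN_{ij},\qquad N_{ij}\sim\mathrm{Poisson}(2^{-j}y_i)\ \ \text{(independent)}.
\end{align}

\begin{lemma}\label{lem_noise}
We have $\E\,\tilde y=Ly$, and for every $\lambda\in[-\pi,\pi]^n$,
\begin{align}\notag
\left|\E\,e^{\mathrm i\ip{\lambda}{\tilde y}}\right|\leq\exp\left(-\frac13\left[\ip{|\lambda|}{y}-\frac{\|y\|_1}{m}\right]\right).
\end{align}
\end{lemma}

\textbf{Proof:} The mean is immediate. The modulus equals $\exp(-\sum_iy_i\kappa(\lambda_i))$, where $\kappa(u)=\sum_j2^{-j}(1-\cos2^ju)\geq0$. If $1/m\leq|u|\leq\pi$, then $2^j|u|\in[1,\pi]$ for some $0\leq j<L$. Since $1-\cos v\geq v/3$ on $[1,\pi]$, we get $\kappa(u)\geq|u|/3$. $\Box$\\

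By Jensen's inequality this noise is cheap for a concave statistic. Yet it erases every frequency $\lambda$ for which $\ip{|\lambda|}{y}$ is large, whatever cancellation there is in $\ip{\lambda}{y}$.

\subsection{Shifts of a Distribution}

The next lemma is a form of Bernstein's inequality. Its bound does not depend on the number of significant characters, which is why polynomial precision will suffice.

\begin{lemma}\label{lem_shift}
Let $X$ be a random element of a group $G$ that is finite abelian or a torus, and let $t\in G$. Suppose that $\sum|\E\,\chi(X)|\leq\delta$, where the sum is over the characters $\chi$ with $|\arg\chi(t)|>\beta>0$. Then $\TV(X,X+t)=O(\beta+\delta)$.
\end{lemma}

\textbf{Proof:} Assume $\beta\leq1$. Let $b$ be the trapezoid on $\T$ that equals 1 on $[-\beta,\beta]$ and 0 outside $[-2\beta,2\beta]$. Expand $(e^{\mathrm i\theta}-1)b(\theta)=\sum_jc_je^{\mathrm ij\theta}$. Parseval's identity gives $\sum|c_j|^2=O(\beta^3)$ and $\sum j^2|c_j|^2=O(\beta)$. By Cauchy--Schwarz with weights $1+\beta^2j^2$, we get $\sum|c_j|=O(\beta)$.

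Let $\Lambda_u$ be the law of $X+u$. The measure $\Lambda_t-\Lambda_0-\sum_jc_j\Lambda_{jt}$ has Fourier coefficients
\begin{align}\notag
\E\,\chi(X)\cdot(\chi(t)-1)\left(1-b(\arg\chi(t))\right).
\end{align}
Their absolute values sum to at most $2\delta$, so this measure has norm at most $2\delta$. Hence $\Lambda_t-\Lambda_0$ has norm at most $2\delta+\sum|c_j|$. $\Box$

\subsection{From Algorithms to Frequencies}

Lemma \ref{lem_onepass} says that a one-pass algorithm sees only a few frequencies. It is a variant of the reductions in \cite{HLY19,JLY26}. We need a version that is stable under small changes of the measured values, and we prove it in Appendix \ref{app_onepass}.

\begin{lemma}\label{lem_onepass}
Fix $0<\delta<1$ and let $M\geq n$. Consider a one-pass $s$-bit algorithm that errs with probability at most $\delta$ on strict-Turnstile streams of length at most $C_\delta M^5s^2$. Let $(X,I)$ be a random vector in $\Z_+^n$ together with a random interval. Suppose that with probability at least $1-2\delta$, we have $\|X\|_1\leq M$ and $I$ contains all correct answers for $X$.

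Then there are probability laws $O_y$ on $\R$, for $y\in\Z_+^n$, and vectors $\xi_1,\dots,\xi_\ell\in\frac{2\pi}{Q}\Z^n$, where $\ell\leq48s+11$ and $Q=O_\delta((Ms)^{5})$, such that:
\begin{enumerate}
\item[(i)] $\E\,[O_X(I)]\geq1-9\delta$;
\item[(ii)] if $\|y\|_1,\|y'\|_1\leq M$, then $\TV(O_y,O_{y'})=O\left(\delta+\sum_{l}\|\ip{\xi_l}{y-y'}\|_\T\right)$, with an absolute constant.
\end{enumerate}
\end{lemma}

Lemma \ref{lem_multipass} extracts one random frequency from an algorithm with any number of passes. Its proof, in Appendix \ref{app_multipass}, uses the direct-sum argument of \cite{BJKS04,AJP10} and the idea from \cite{AKR15} of adding many instances together. A Fourier expansion and the minimax theorem replace the nonlinear functional analysis of \cite{AKR15}.

\begin{lemma}\label{lem_multipass}
Let $\tau>0$ and $M\geq1$. Suppose a $p$-pass, $s$-bit algorithm $D$-approximates a generalized moment $g$ on strict-Turnstile streams of length $O(nM(\tau+1))$. Then there are a number $S=O(ps)$ and a finitely supported random vector $\xi\in(-\pi,\pi]^n$ with the following property. The function $\psi(x)=\E\,(1-\cos\ip{\xi}{x})$ satisfies, for all $x\in\Z_+^n$ with $\|x\|_1\leq M$,
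\begin{align}\label{eqn_psi}
\psi(x)\leq Sg(x)/\tau,\qquad\text{and}\qquad\psi(x)\geq1/5\ \ \text{if }g(x)>D\tau .
\end{align}
\end{lemma}

\section{Proofs of Theorem \ref{thm_count} and Theorem \ref{thm_embed}}

Theorem \ref{thm_embed} has the shorter proof, so we begin with it.

\subsection{Proof of Theorem \ref{thm_embed}}\label{sec_embed}

Since $K^+(g)\leq n^3$, we may assume $SD\leq n^3$. It suffices to find $\Phi$ with $\Phi/g$ in a range of the claimed ratio, and then to rescale.

\paragraph{Degree $\alpha>0$: the signed embedding.}
Let $\tau=n^{13}$ and $\mathcal S=\{x\in\R_+^n:g(x)=2D\tau\}$. By homogeneity it is enough to consider $x\in\mathcal S$. By (\ref{eqn_range}), such $x$ have $\|x\|_1\leq M:=n(2D\tau)^{1/\alpha}$. Apply Lemma \ref{lem_multipass} with these $\tau$ and $M$.

We first pass from integer to real vectors. The function $\psi$ is even, and $\psi(a+b)\leq2\psi(a)+2\psi(b)$. For $f\in[0,1]^n$, the bounds $2u^2/\pi^2\leq1-\cos u\leq u^2/2$ on $[-\pi,\pi]$ give
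\begin{align}\notag
2\psi(f)\leq n\sum_i\E\,\xi_i^2\leq\frac{\pi^2n}{2}\sum_i\psi(e_i)\leq\frac{5n^3S}{\tau}\leq\varsigma:=5n^{-7}.
\end{align}
Let $x\in\mathcal S$. Then $g(\lfloor x\rfloor)\geq2D\tau-n^2>D\tau$. Rounding down and using (\ref{eqn_psi}), we obtain
\begin{align}\label{eqn_real}
\psi(x)\geq\frac1{10}-\frac\varsigma2,\qquad\qquad\psi(ux)\leq4SDu^\alpha+\varsigma\quad(0\leq u\leq1).
\end{align}
If $|Y|\geq2/t$, the average of $1-\cos uY$ over $u\in[0,t]$ is at least $1/2$. Taking $t=2v^{-1/\alpha}$, we deduce from (\ref{eqn_real}) that
\begin{align}\label{eqn_tail}
\PR\left(|\ip{\xi}{x}|^\alpha\geq v\right)\leq\frac{16SD}{v}+2\varsigma\qquad(v\geq2).
\end{align}

Let $b_i$ be the multiple of $e_i$ that lies in $\mathcal S$. Let $\mathcal E$ be the event that $|\ip{\xi}{b_i}|^\alpha<n^5$ for every $i$. By (\ref{eqn_tail}), $\PR(\mathcal E^c)=O(1/n)$. Monotonicity gives $x_ie_i\leq b_i$ for $x\in\mathcal S$, so $|\ip{\xi}{x}|^\alpha\leq n^6$ on $\mathcal E$. Define
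\begin{align}\notag
\Phi(x)=\E\left[1_{\mathcal E}\,|\ip{\xi}{x}|^\alpha\right].
\end{align}
Integrating (\ref{eqn_tail}) over $2\leq v\leq n^6$ gives $\Phi(x)=O(SD\log n)$ on $\mathcal S$. Since $1-\cos u\leq2|u|^\alpha$, we also have $\Phi(x)\geq\psi(x)/2-\PR(\mathcal E^c)\geq1/25$. Hence $K(g)=O(SD\log n)$.

\paragraph{Degree $\alpha>0$: removing the signs.}
Let $g$ be concave and let $\Phi$ satisfy (\ref{eqn_embed}). Replace each $t_a$ by $|t_a|$, and call the result $\Phi^+$. Clearly $\Phi^+\geq\Phi\geq g$.

Let $Y=\tilde{\mathbf 1}$ be the noise of Lemma \ref{lem_noise} with $m=n$, and let $x\circ Y$ denote the entrywise product. Fix $t$ with $B=\ip{|t|}{x}>0$, and put $\lambda_i=\pi t_ix_i/B$, so that $\|\lambda\|_1=\pi$. Because $(\pi-1)/3>\ln2$, the lemma gives
\begin{align}\notag
\frac12\leq\E\,(1-\cos\ip{\lambda}{Y})\leq2\,\E\,|\ip{\lambda}{Y}|^\alpha=\frac{2\pi^\alpha}{B^\alpha}\,\E\,|\ip{t}{x\circ Y}|^\alpha .
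\end{align}
Summing over $a$ and then using Jensen's inequality,
\begin{align}\notag
\Phi^+(x)\leq4\pi\,\E\,\Phi(x\circ Y)\leq4\pi K\,\E\,g(x\circ Y)\leq4\pi K\,g(Lx)=4\pi KL^\alpha g(x).
\end{align}
Thus $K^+(g)=O(K(g)\log^\alpha n)$.

\paragraph{Degree $\alpha=0$.}
Here $g$ depends only on the support, so let $x\in\{0,1\}^n$ be nonzero. For each power of two $\tau\in[1/(2D),n^2]$, apply Lemma \ref{lem_multipass} with $M=63n^2$. Let $P_\tau(x)$ be the probability that the support of $x$ meets the random set
\begin{align}\notag
R=\{i:|\xi_i|\geq1/(10n)\}.
\end{align}
If the support misses $R$, then $1-\cos\ip{\xi}{x}\leq1/10$. Hence $P_\tau(x)\geq1/20$ whenever $g(x)>D\tau$.

Next let $Y_i$ be independent and uniform on $\{0,\dots,63n-1\}$. For $i\in R$ we have $|\E_Ye^{\mathrm i\xi_iY_i}|\leq\pi/(63n|\xi_i|)\leq1/2$. Therefore
\begin{align}\notag
P_\tau(x)\leq2\,\E\,\psi(x\circ Y)\leq2Sg(x)/\tau .
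\end{align}
The coverage function $\Phi=\sum_\tau\tau P_\tau$ lies between $g/(40D)$ and $O(S\log n)\,g$. This completes the proof. $\Box$

\subsection{Proof of Theorem \ref{thm_count}}\label{sec_count}

The main work is at a single scale.

\paragraph{Claim.}
{\em Let $\rho$ be a concave generalized moment of degree $\alpha>0$, let $\tau>0$ and $0<\eta_0\leq1$, and let
\begin{align}\notag
\mathcal Y=\{x\in\Z_+^n:\ 1\leq\|x\|_1\leq m,\ \rho(x)\leq\tau\}.
\end{align}
For $x\in\mathcal Y$, let $I(x)$ be an interval that contains all correct answers for every $x+z$ with $z\in\Z_+^n$ and $\rho(z)\leq\eta_0\tau$. Then some counting sketch returns a point of $I(x)$ for each $x\in\mathcal Y$. It has $O(s\log s)$ counters, integer entries of size $(ms)^{O(1)}$, and $1/\gamma=(s/\eta_0)^{O(1/\alpha)}\log m$.}\\

The proof of the claim has four steps.
\begin{enumerate}
\item We add skewed noise to the input and extract the frequencies that the algorithm sees.
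\item We show that the frequencies which survive the noise have a small generating set.
\item We show that the generators involve little cancellation on most inputs.
\item We store the positive and negative parts of each generator as counters.
\end{enumerate}

Let $\delta$ be a sufficiently small absolute constant. Taking the median of a constant number of runs, we may assume that the algorithm errs with probability at most $\delta$. This changes $s$ by a constant factor.

Only finitely many subsets of $\mathcal Y$ can be the set on which a deterministic sketch is correct for every reading. By the minimax theorem, it therefore suffices to fix a distribution $\mu$ on $\mathcal Y$ and to find a deterministic sketch for which this set has $\mu$-measure at least $0.9$.

Put $\ell_0=48s+11$ and $d=\lceil9\ell_0^2/\delta^4\rceil$. Choose an integer $k_0=O(s\log s)$ that is at least $\ln((2d+1)^{\ell_0}/\delta)$, and at least every integer $j$ with $2^j\leq(2dj+1)^{\ell_0}$. With $L$ as in Lemma \ref{lem_noise}, set
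\begin{align}\notag
J=\left\lceil\frac{2k_0^2}{\delta}\right\rceil,\qquad\theta=\frac1L\left(\frac{\delta\eta_0}{J}\right)^{1/\alpha},\qquad\gamma=\frac{\delta\theta}{16k_0}.
\end{align}

\paragraph{Step 1.}
Draw $x^{(1)},\dots,x^{(J)}$ independently from $\mu$. Let $z=\sum_j\widetilde{\theta x^{(j)}}$, with independent noise in each term. By subadditivity and Jensen's inequality,
\begin{align}\notag
\E\,\rho(z)\leq J(L\theta)^\alpha\tau=\delta\eta_0\tau,\qquad\qquad\E\,\|z\|_1\leq JL\theta m\leq m .
\end{align}
So with probability at least $1-2\delta$, both $\rho(z)\leq\eta_0\tau$ and $\|z\|_1\leq m/\delta$.

Let $x\sim\mu$ be independent of $z$. Apply Lemma \ref{lem_onepass} to the pair $(x+z,I(x))$, with $M=m+m/\delta$. We obtain laws $O_y$ and frequencies $\xi_1,\dots,\xi_\ell$. Let $\bar O_x=\E_z\,O_{x+z}$. By (i) and Markov's inequality,
\begin{align}\label{eqn_good}
\bar O_x(I(x))\geq3/4\qquad\text{outside a set of $\mu$-measure at most }36\delta .
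\end{align}

\paragraph{Step 2.}
Define $\Xi:\Z^n\to\T^\ell$ by $\Xi y=(\ip{\xi_l}{y})_l$. For $a\in\Z^\ell$, let $\lambda_a\in(-\pi,\pi]^n$ be the reduction of $\sum_la_l\xi_l$ modulo $2\pi$. Set
\begin{align}\notag
\mathcal A=\left\{a\in\{-d,\dots,d\}^\ell:\ \left|\E\,e^{\mathrm i\ip{\lambda_a}{z}}\right|\geq e^{-k_0}\right\}.
\end{align}
Let $\mathcal B$ be a maximal subset of $\mathcal A$ of which no nontrivial combination with coefficients in $\{-1,0,1\}$ vanishes. The subset sums of $\mathcal B$ are distinct, so $2^{|\mathcal B|}\leq(2d|\mathcal B|+1)^{\ell_0}$, and hence $|\mathcal B|\leq k_0$. By maximality, every $a\in\mathcal A$ is a $\{-1,0,1\}$-combination of $\mathcal B$. We show that for $x,x'\in\mathcal Y$,
\begin{align}\label{eqn_close}
\sum_{b\in\mathcal B}|\ip{\lambda_b}{x-x'}|\leq\delta\quad\Longrightarrow\quad\TV(\bar O_x,\bar O_{x'})=O(\delta),
\end{align}
with an absolute constant.

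Let $w\in\T^\ell$ be independent of $z$, with independent coordinates whose density is the Fej\'er kernel of degree $d$. Its Fourier transform is supported on $\{-d,\dots,d\}^\ell$. Also $\E(1-\cos w_l)=1/(d+1)$, so $\E\|w_l\|_\T\leq3/\sqrt d$. Thus $\sum_l\|w_l\|_\T\leq\delta$ with probability at least $1-\delta$.

The Fourier coefficients of $\Xi z+w$ outside $\mathcal A$ have total modulus at most $(2d+1)^\ell e^{-k_0}\leq\delta$. Under the hypothesis of (\ref{eqn_close}), every $a\in\mathcal A$ has $\|\ip{\lambda_a}{x-x'}\|_\T\leq\delta$. Apply Lemma \ref{lem_shift} with $t=\Xi(x-x')$. It lets us couple $(z,w)$ with a copy $(z',w')$ so that
\begin{align}\notag
\Xi(x+z)+w=\Xi(x'+z')+w'
\end{align}
with probability $1-O(\delta)$. So with probability $1-O(\delta)$, the vectors $y=x+z$ and $y'=x'+z'$ have mass at most $M$ and satisfy $\sum_l\|\ip{\xi_l}{y-y'}\|_\T\leq2\delta$. Averaging (ii) over the coupling proves (\ref{eqn_close}).

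\paragraph{Step 3.}
Fix $b\in\mathcal B$, and let $q_b$ be the $\mu$-probability that $\ip{|\lambda_b|}{x}>4/\theta$. For such $x$, the bound of Lemma \ref{lem_noise} for $y=\theta x$ is at most $e^{-1}<1/2$. The $J$ terms of $z$ are independent, so
\begin{align}\notag
e^{-k_0}\leq\left|\E\,e^{\mathrm i\ip{\lambda_b}{z}}\right|\leq(1-q_b/2)^J\leq e^{-Jq_b/2}.
\end{align}
Hence $q_b\leq\delta/k_0$. By a union bound,
\begin{align}\label{eqn_tame}
\ip{|\lambda_b|}{x}\leq4/\theta\ \ \text{for all }b\in\mathcal B,\qquad\text{outside a set of $\mu$-measure at most }\delta .
\end{align}

\paragraph{Step 4.}
The projections are the positive and negative parts $\lambda_b^+$ and $\lambda_b^-$, for $b\in\mathcal B$. Multiplying them by $Q/2\pi$ makes them integer vectors and does not affect relative errors. Given a reading, the decoder picks any $x'\in\mathcal Y$ that could have produced it, and returns a median of $\bar O_{x'}$.

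Suppose the true input $x$ satisfies (\ref{eqn_good}) and (\ref{eqn_tame}). The vectors $x$ and $x'$ share a reading and $\gamma\leq1/2$. So $|\ip{r}{x-x'}|\leq4\gamma\ip{r}{x}$ for each projection $r$, and
\begin{align}\notag
\sum_{b\in\mathcal B}|\ip{\lambda_b}{x-x'}|\leq4\gamma\sum_{b\in\mathcal B}\ip{|\lambda_b|}{x}\leq\frac{16\gamma k_0}{\theta}=\delta .
\end{align}
By (\ref{eqn_close}), $\bar O_{x'}(I(x))\geq3/4-O(\delta)>1/2$, so every median of $\bar O_{x'}$ lies in $I(x)$. This holds for every reading, on a set of inputs of measure at least $1-37\delta\geq0.9$. The claim follows.

\paragraph{Combining the scales.}
We use the claim for every power of two $\tau\in[1,4nm]$, and at each scale take the median of $O(\log\log m)$ independent copies. With probability at least $0.9$, every scale with $\rho(x)\leq\tau$ returns a value $E_\tau\in I(x)$ on every reading.

For (a), take $\rho=g$, $\eta_0=\epsilon/(4D)$ and $I(x)=[g(x),D(g(x)+\eta_0\tau)]$. Start at the largest scale, which is at least $nm\geq g(x)$. While $E_\tau\leq\tau/2$, halve $\tau$. This preserves $g(x)\leq\tau$, and the process stops because $g(x)\geq1$. At the end $\tau<2E_\tau$, so
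\begin{align}\notag
g(x)\leq E_\tau\leq Dg(x)+\frac\epsilon2E_\tau,\qquad\text{and hence}\qquad E_\tau\leq(1+\epsilon)Dg(x).
\end{align}

For (b), take $\rho=\|\cdot\|_1$ and $\eta_0=\eta/8$. One extra counter, with all entries equal to 1, identifies a scale with $\|x\|_1\leq\tau\leq4\|x\|_1$. At such a scale, adding $z$ with $\|z\|_1\leq\eta_0\tau$ moves the distribution $x/\|x\|_1$ by at most $2\|z\|_1/\|x\|_1\leq\eta$. So for these $x$ we may take $I(x)=[H(x)-A-\epsilon,H(x)+A+\epsilon]$, and for the other $x\in\mathcal Y$ we take $I(x)=\R$. $\Box$

\section{Conclusion}

Non-negative random projections are more than one technique for frequency moments. For concave generalized moments of positive degree, and for continuous entropies, they simulate every one-pass strict-Turnstile algorithm with almost the same accuracy, even when the counters are only approximate. When a polylogarithmic approximation is acceptable, every concave generalized moment that is tractable in polylogarithmically many passes reduces to a single frequency moment. For $0<\alpha<1$, the sample minimum then estimates it.

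The reductions are existential and say nothing about running time. They also rely on deletions. We leave open whether the degree-0 case of Theorem \ref{thm_embed} has an analogue for insertion-only streams.

\appendix

\section{Proof of Lemma \ref{lem_onepass}}\label{app_onepass}

Set $\beta=\delta/(2M)$ and $P=\lceil8(48s+12)/\beta^2\rceil$. Choose $N=O_\delta(n\log(Ms))$ and $Q=NP+2M+1$ such that $Q^n2^{-N}\leq\delta$. Let $\nu$ be the law on $\Z_+^n$ with independent $\mathrm{Binomial}(P,1/2)$ coordinates. Write $\hat\nu(\xi)=\E_{u\sim\nu}e^{\mathrm i\ip{\xi}{u}}$, and use the same notation for other laws.

\paragraph{The stream.}
Insert $u_1,\dots,u_N$, drawn from $\nu$ independently of each other and of $(X,I)$, each in a canonical order. Let $V=\sum_ju_j$. Then apply the net update $X-V$, moving one coordinate at a time monotonically. This is a strict-Turnstile stream with final vector $X$. If $\|X\|_1\leq M$, its length is at most $2nNP+M\leq C_\delta M^5s^2$. So the answer lies in $I$ with probability at least $1-3\delta$.

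Fix the random string, and let $\sigma=(\sigma_1,\dots,\sigma_N)$ list the states after the $N$ insertion blocks. Let $A_j$ be the set of blocks that lead from $\sigma_{j-1}$ to $\sigma_j$, where $\sigma_0$ is the initial state. Then $\PR(\sigma)=\prod_j\nu(A_j)$. Given $\sigma$, the $u_j$ are independent with laws $\nu_j=\nu(\cdot\,|A_j)$.

The entropy of $\sigma$ is at most $Ns$. By Markov's inequality, we can fix the random string and $\sigma$ so that the conditional failure probability is at most $9\delta$ and
\begin{align}\label{eqn_entropy}
\frac1N\sum_j\ln\frac1{\nu(A_j)}\leq3s .
\end{align}
From now on $V$ has its conditional law. Let $O_y$ be the law of the answer when the automaton starts in $\sigma_N$ and receives the net update $y-V$. Then (i) holds.

\paragraph{The large spectrum.}
Let $\Gamma$ be the set of $\xi\in\frac{2\pi}Q\Z^n$, taken modulo $2\pi$, with $\prod_j|\hat\nu_j(\xi)|\geq2^{-N}$. By the inequality of arithmetic and geometric means,
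\begin{align}\label{eqn_amgm}
\frac1N\sum_j|\hat\nu_j(\xi)|\geq\frac12\qquad(\xi\in\Gamma).
\end{align}
Call a subset of $\Gamma$ {\em separated} if every nontrivial $\{-1,0,1\}$-combination $\xi$ of its elements has a coordinate with $\|\xi_i\|_\T>\beta$. For such a combination, $|\hat\nu(\xi)|\leq\cos^P(\beta/2)\leq e^{-P\beta^2/8}$.

We bound the size of a separated set by the Riesz product argument for Chang's lemma \cite{Chang02}. Let $\{\xi_1,\dots,\xi_\ell\}$ be separated, with $\ell\leq48s+12$, and put
\begin{align}\notag
W_j(u)=\prod_{l=1}^\ell\left(1+\frac14\cos\left(\ip{\xi_l}{u}-\arg\hat\nu_j(\xi_l)\right)\right).
\end{align}
Expanding the product gives $\E_\nu W_j\leq1+(5/4)^\ell e^{-P\beta^2/8}\leq2$. Using $\ln(1+y)\geq y-y^2$ for $|y|\leq1/4$, and then Jensen's inequality,
\begin{align}\notag
\sum_{l=1}^\ell\left(\frac{|\hat\nu_j(\xi_l)|}4-\frac1{16}\right)\leq\E_{\nu_j}\ln W_j\leq\ln\E_{\nu_j}W_j\leq\ln\frac2{\nu(A_j)} .
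\end{align}
Average over $j$. By (\ref{eqn_entropy}) and (\ref{eqn_amgm}), $\ell/16\leq3s+\ln2$, so $\ell\leq48s+11$. Subsets of separated sets are separated, so this bound holds for every separated set.

\paragraph{Stability.}
Let $\xi_1,\dots,\xi_\ell$ be a maximal separated set. Every $\xi\in\Gamma$ is then within $\beta$, in each coordinate and modulo $2\pi$, of a $\{-1,0,1\}$-combination of the $\xi_l$. Let $t=y-y'$, so that $\|t\|_1\leq2M$. For all $\xi\in\Gamma$,
\begin{align}\notag
\|\ip{\xi}{t}\|_\T\leq\delta+\sum_l\|\ip{\xi_l}{t}\|_\T .
\end{align}
In the group $\Z_Q^n$, the Fourier coefficients of $V$ outside $\Gamma$ have total modulus at most $Q^n2^{-N}\leq\delta$. So Lemma \ref{lem_shift} bounds the distance between $V$ and $V+t$ modulo $Q$ by $O(\delta+\sum_l\|\ip{\xi_l}{t}\|_\T)$. Both vectors lie in $[-M,NP+M]^n$, where reduction modulo $Q$ is injective. Hence the same bound holds over $\Z^n$. Since $\TV(O_y,O_{y'})\leq\TV(V,V+t)$, this proves (ii). $\Box$

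\section{Proof of Lemma \ref{lem_multipass}}\label{app_multipass}

Let $h^2(\Pi,\Pi')=1-\sum_o\sqrt{\Pi(o)\Pi'(o)}$ be the squared Hellinger distance. We use three facts from \cite{BJKS04}.
\begin{enumerate}
\item[(H1)] $h$ is a metric, and $\TV\leq\sqrt2\,h$.
\item[(H2)] If $b$ is a fair bit and $T$ has law $\Pi_b$ given $b$, then the mutual information between $b$ and $T$ is at least $h^2(\Pi_0,\Pi_1)$ bits.
\item[(H3)] The transcript laws $\Pi(u,v)$ of a private-coin two-party protocol satisfy
\begin{align}\notag
h^2(\Pi(u,v),\Pi(u',v))+h^2(\Pi(u,v'),\Pi(u',v'))\leq2h^2(\Pi(u,v),\Pi(u',v')).
\end{align}
\end{enumerate}

\paragraph{The protocol.}
Reduce the error of the algorithm to $0.01$. Let $P=100\lceil M\rceil(\lceil\tau\rceil+1)$ and $G=\Z_P^n$. Alice holds $u\in G$ and Bob holds $v\in G$, both represented in $[0,P)^n$. They run the automaton on the stream that inserts $u$ and then deletes $v$, and they announce whether its answer exceeds $D\tau$. The transcript has at most $B=O(ps)$ bits, whether or not the stream is admissible.

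Suppose $v$ is uniform and $u\equiv v+X$, where $X\in\Z_+^n$ is independent of $v$ and $\|X\|_1\leq P/100$. With probability at least $0.99$ no coordinate wraps around. In that case the stream is strict-Turnstile, with final vector $X$.

\paragraph{Adding many instances.}
Fix a distribution $\mu$ on the nonzero vectors of $\Z_+^n$ with mass at most $M$. Put $\bar g=\E_\mu g\geq1$ and $N=\lfloor\tau/(100\bar g)\rfloor+1$. For $j=1,\dots,N$, draw independently a uniform $y_j\in G$, a vector $z_j\sim\mu$, a uniform owner in $\{\text{Alice},\text{Bob}\}$, and a fair bit $b_j$. Set
\begin{align}\notag
(u_j,v_j)=\begin{cases}(y_j+b_jz_j,\ y_j)&\text{if Alice is the owner},\\(y_j+z_j,\ y_j+z_j-b_jz_j)&\text{if Bob is the owner}.\end{cases}
\end{align}
The protocol is run on $u=\sum_ju_j$ and $v=\sum_jv_j$, so $u-v\equiv\sum_jb_jz_j$.

Let $j^*$ be a uniform index. Let $\omega$ consist of $j^*$, the random string of the algorithm, and $y_j$, $z_j$ and the owner for all $j\neq j^*$. Write $\Pi_\omega(u',v')$ for the law of the transcript when $(u_{j^*},v_{j^*})$ is replaced by $(u',v')$. Each remaining bit $b_j$ is used only by its owner. So for fixed $\omega$, this is a private-coin protocol. With $y$ uniform in $G$, define
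\begin{align}\notag
\psi_\mu(x)=\E_{\omega,y}\,h^2\left(\Pi_\omega(y,y),\Pi_\omega(y+x,y+x)\right).
\end{align}
The function $1-\psi_\mu$ is an average of autocorrelations of the maps $y\mapsto\sqrt{\Pi_\omega(y,y)}$, whose values are real unit vectors. It is therefore positive definite on $G$ and equals 1 at the origin. Hence $\psi_\mu(x)=\E(1-\cos\ip{\xi}{x})$ for a random $\xi\in\frac{2\pi}P\Z^n\cap(-\pi,\pi]^n$.

\paragraph{Upper bound on average.}
Condition on everything except the independent bits $b_j$. The mutual informations between the individual bits and the transcript sum to at most $B$. By (H2), with $z\sim\mu$,
\begin{align}\notag
\frac12\,\E\,h^2\left(\Pi_\omega(y,y),\Pi_\omega(y+z,y)\right)+\frac12\,\E\,h^2\left(\Pi_\omega(y+z,y+z),\Pi_\omega(y+z,y)\right)\leq\frac BN .
\end{align}
The triangle inequality now gives $\E_\mu\psi_\mu\leq4B/N\leq S\bar g/\tau$, where $S=400B$.

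\paragraph{Lower bound.}
Let $x\in\Z_+^n$ have $\|x\|_1\leq M$ and $g(x)>D\tau$, and put $Z=\sum_{j\neq j^*}b_jz_j$. By subadditivity, $\E\,g(Z)\leq(N-1)\bar g\leq\tau/100$. Also $\|Z+x\|_1\leq NM\leq P/100$.

On input $(y,y)$ the difference is $Z$, so the answer exceeds $D\tau$ with probability at most $0.03$. On input $(y+x,y)$ the difference is $Z+x$, and $g(Z+x)>D\tau$ by monotonicity. So the answer exceeds $D\tau$ with probability at least $0.98$. By (H3), (H1) and Jensen's inequality,
\begin{align}\notag
\psi_\mu(x)\geq\frac12\,\E\,h^2\left(\Pi_\omega(y,y),\Pi_\omega(y+x,y)\right)\geq\frac{0.95^2}4>\frac15 .
\end{align}

\paragraph{Minimax.}
The laws of $\xi$ on the finite set $\frac{2\pi}P\Z^n\cap(-\pi,\pi]^n$ that satisfy the lower bound in (\ref{eqn_psi}) form a compact convex set. We have shown that for every $\mu$, some member of this set has $\E_\mu[\psi-Sg/\tau]\leq0$. This expression is bilinear in $\mu$ and the law of $\xi$. By the minimax theorem, a single member satisfies it for every $\mu$, and in particular for every point mass. This is the upper bound in (\ref{eqn_psi}). $\Box$

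\end{document}
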